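\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HH}{\mathsf H}

\begin{document}
\title{Zeroth-Order Algorithms for Saddle-Point Problems with Nonlinear Coupling and Blocks of Unequal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zeroth-Order Saddle-Point Algorithms for Unequal Blocks}
\institute{}
\maketitle

\begin{abstract}
The extragradient method with finite differences solves a smooth strongly-convex-strongly-concave problem with $\tO((n+m)\kappa)$ function values. Here $n\ge m$ are the dimensions of the two blocks and $\kappa$ is the condition number. We ask whether the larger dimension has to multiply $\kappa$, and show that it does not when the large block is unconstrained. For an arbitrary smooth coupling, $\tO(n\sqrt\kappa+n^{1/3}m^{2/3}\kappa)$ values suffice. For $n\ge m\kappa^{3/4}$ this is optimal up to logarithms: the saddle-point problem then costs no more than minimization over the large block alone. If the coupling is affine in the small block, as in a Lagrangian with nonlinear constraints, the bound improves to $\tO(n\sqrt\kappa+m\kappa)$, which is optimal up to logarithms for all $\kappa\le m\le n$. The upper bounds extend to convex-concave problems.
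\end{abstract}

\section{Introduction}

Zeroth-order methods are used when an objective can be evaluated but its derivatives are out of reach. For smooth strongly convex minimization in $\R^n$ their cost is now understood. About $n\sqrt\kappa$ values suffice \cite{NS}, and for $\kappa\le n^2$ this many are necessary \cite{Dorn}. This is the number of gradients that a first-order method needs, multiplied by the price of one finite-difference gradient.

Black-box saddle-point problems arise, for example, in adversarial learning \cite{Liu}. Their blocks often differ greatly in size: a model with many parameters plays against a low-dimensional perturbation, a vector of group weights, or a vector of multipliers. In high dimension, deterministic first-order methods need $\Omega(\kappa)$ gradients for saddle-point problems \cite{ZHZ}. The same multiplication therefore predicts $(n+m)\kappa$ values, and Sadiev, Beznosikov, Dvurechensky and Gasnikov \cite{SBDG} attain this bound.

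The authors of \cite{SBDG} also introduce $1/2$-order methods, which receive the gradient in one block and use values for the other. If the gradient in the large block is supplied, the number of values is proportional to the small dimension only. This suggests a question: \emph{how much of that saving requires the gradient?} Simulating every supplied gradient by finite differences restores the cost $n\kappa$. We show that, for sufficiently unequal blocks, the price of about $\sqrt\kappa$ such gradients is enough.

\subsection{Our contribution and related works}

Our main result, Theorem~\ref{th:main}, assumes nothing about the coupling beyond convexity-concavity and a Lipschitz gradient. Theorem~\ref{th:aff} gives a sharper bound for Lagrangians, and Theorem~\ref{th:low} is used to certify optimality. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
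\setlength{\tabcolsep}{6pt}
\begin{tabular}{ccc}
\hline
\textbf{Result}&\textbf{Coupling}&\textbf{Function values}\\\hline
{\tt zoscESVIA} \cite{SBDG}&any&$\tO(n\kappa)$\\
\cite{FG} with finite differences&any&$\tO\big(n(m+\sqrt{m\kappa})\big)$\\
\textbf{Theorem \ref{th:main}}&any&$\tO(n\sqrt\kappa+n^{1/3}m^{2/3}\kappa)$\\
\textbf{Theorem \ref{th:aff}}&affine in the small block&$\tO(n\sqrt\kappa+m\kappa)$\\\hline
Lower bound \cite{Dorn}&none&$\Omega(n\sqrt\kappa)$\\
Theorem \ref{th:low}&bilinear&$\widetilde\Omega(n\sqrt\kappa+m\kappa)$\\\hline
\end{tabular}
\medskip
\caption{Strongly-convex-strongly-concave problems with block dimensions $n\ge m$. Lower bounds are shown for $\kappa\le m$. The first two rows also allow constraints on the large block.}
\label{tab}
\end{table}

Dorn et al.\ \cite{Dorn} list the bound of \cite{SBDG} as the upper bound for general smooth convex-concave problems, and leave the dependence on the dimensions open. Their lower bound for the coupling alone is $\Omega(m\min\{m,\sqrt\kappa\})$. Another line of work applies cutting planes to the small block \cite{Gladin,FG}. Its best count, due to Fomin and Gasnikov \cite{FG}, gives the second row of the table. That row can be smaller than ours only if $\kappa>n(n/m)^{1/3}$, up to logarithms. If $m\ge\kappa$ and $n\ge m\kappa^{3/4}$, we improve both earlier upper bounds by a factor of at least $\sqrt\kappa$, again up to logarithms.

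For bilinear coupling, a gain from unequal dimensions is familiar from sketching for least squares \cite{RT,PW} and from primal-dual coordinate methods \cite{ZX}. These techniques work with one fixed matrix. In our setting the mixed second derivative may change from point to point and need not be continuous. Zeroth-order minimization can also exploit a Hessian with few large eigenvalues \cite{Yue}. Applying this to $\max_yf(x,y)$, however, requires an inner maximization for each value.

Our method rests on two observations. First, convexity-concavity forces the map $y\mapsto\nabla_xf(x,y)$ to be nearly affine, with an error that is paid for by concavity in $y$. Second, this map has only $m$ parameters, so a random subspace of dimension $\tO(m)$ preserves inner products on its image. Together they allow two approximate implicit steps to be merged into one of almost twice the length. We merge steps along a binary tree, in which long steps are rare and short steps are cheap.

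Several ingredients are borrowed. Random-subspace gradient estimates appear in \cite{Kozak}, and the net argument for Lipschitz images in \cite{Bora}. The leaves of the tree make the optimistic step of Popov \cite{Popov}. The dyadic representation of a running sum is familiar from private counting \cite{Dwork}. The outer loop is Catalyst acceleration \cite{LMH}, used for minimax problems in \cite{LJJ}.

\section{Problem setup and assumptions}

Let $m\le n$ and let $\Y\subset\R^m$ be convex and compact. The problem is
\begin{equation}\label{eq:sp}
\min_{x\in\R^n}\max_{y\in\Y}f(x,y).
\end{equation}
If the large block is the maximized one, replace $f$ by $-f$. The oracle returns $\tilde f(z)$, $z=(x,y)$, with $|\tilde f(z)-f(z)|\le\Delta$. The error may be adversarial. We count only oracle calls, so the Euclidean projection $\Pi_\Y$ is free.

If $\nabla f$ is $L$-Lipschitz, then for a unit vector $e$
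\begin{equation}\label{eq:fd}
\left|\frac{\tilde f(z+\tau e)-\tilde f(z)}{\tau}-\la\nabla f(z),e\ra\right|\le\zeta
\quad\text{when}\quad\tau=\frac\zeta L,\quad\Delta\le\frac{\zeta^2}{4L}.
\end{equation}
Known quadratic terms added to $f$ are differentiated exactly. We use two estimates built from \eqref{eq:fd}.

\textbf{Full coordinates oracle.} Apply \eqref{eq:fd} to the standard basis of one block. This gives $\nabla_xf$ with error $\sqrt n\zeta$ from $n+1$ values, or $\nabla_yf$ with error $\sqrt m\zeta$ from $m+1$ values.

\textbf{Random subspace oracle.} Draw a uniformly random $k$-dimensional subspace of $\R^n$, independently of the past, with orthonormal basis $e_1,\dots,e_k$. Let $d_i$ be the estimated derivative in $x$ along $e_i$. From $k+1$ values we obtain
\[
\widehat G_k(x,y)=\frac nk\sum_{i=1}^kd_ie_i .
\]

\section{Notation and Definitions}

Vector norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

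\textbf{Assumption 1.} The diameter of $\Y$ is at most $D$, and \eqref{eq:sp} has a saddle point $z^*=(x^*,y^*)$ with $\|x^*\|\le D$. A point $y^0\in\Y$ is given, and $z^0=(0,y^0)$.

\textbf{Assumption 2.} On $\R^n\times\Y$, the function $f$ is convex in $x$ and concave in $y$.

\textbf{Assumption 2(s).} On $\R^n\times\Y$, the function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

\textbf{Assumption 3.} The function $f$ is $L$-smooth on the $\tau$-neighbourhood of $\R^n\times\Y$.

Put $\kappa=L/\mu\ge1$. For $\varepsilon\in(0,1)$, an \emph{$\varepsilon$-solution} is a feasible $\hat z$ with $\|\hat z-z^*\|\le\varepsilon D$. Let $\beta\in(0,1)$ be the allowed failure probability and $\Lambda=2n\kappa/(\varepsilon\beta)$. Tildes hide powers of $\log\Lambda$. All upper bounds assume $\Delta\le LD^2\Lambda^{-C}$.

In the algorithms and their analysis we rescale so that $L=D=1$ and $\mu=1/\kappa$. Most of the work concerns the auxiliary function
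\begin{equation}\label{eq:F}
F(x,y)=F_w(x,y)=f(x,y)+\tfrac12\|x-w\|^2 .
\end{equation}
It is $1$-strongly convex and $2$-smooth in $x$, and $\nabla_xF$ is $1$-Lipschitz in $y$. We denote its saddle point by $z^\circ=(x^\circ,y^\circ)$ and its saddle value by $F^\circ$. When $x$ is fixed, we write $G(y)=\nabla_xF(x,y)$.

The next two lemmas make the observations of the introduction precise. All proofs are in the appendix.

\begin{lemma}\label{lem:jensen}
Let $\hat F(x,y)=F(x,y)+r(y)$ be concave in $y\in\Y$ for every $x\in\R^n$. For $u,v\in\Y$ and $\bar y=(u+v)/2$,
\[
\frac{\hat F(x,u)+\hat F(x,v)}2\le\hat F(x,\bar y)-\frac14\left\|G(\bar y)-\frac{G(u)+G(v)}2\right\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:sketch}
Let $\delta,\omega,\beta_0\in(0,1)$ and $n^2\zeta^2\le\omega$, and put
\[
k_*=\left\lceil12\delta^{-2}\big(m\ln(3/\zeta)+\ln(6/\beta_0)\big)\right\rceil .
\]
Let $\min\{n,k_*\}\le k\le n$ and $0<b\le\delta k/(16n)$. Fix $x\in\R^n$ and $u\in\Y$. Set $x'=x-2b\,\widehat G_k(x,u)$, where the oracle is applied to $F$. With probability at least $1-\beta_0$, the following hold for all $v\in\Y$ simultaneously, with $S=\|G(u)\|^2+\|G(v)\|^2$:
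\begin{align}
F(x',v)&\le F(x,v)-2b\la G(u),G(v)\ra+3\delta bS+\omega,\label{eq:s1}\\
\|\nabla_xF(x',v)\|^2&\ge\|G(v)\|^2-\delta S-\omega.\label{eq:s2}
\end{align}
\end{lemma}

Uniformity in $v$ is needed because the maximizing player chooses $v$ after seeing $x'$.

\section{Zeroth-Order Methods}

Fix tolerances $\omega,\beta_0$, which will be inverse powers of $\Lambda$. Set
\begin{gather*}
J=\lceil\log_2(2\sqrt\kappa)\rceil,\quad T=2^J,\quad\nu=\frac{\mu T}2,\quad\delta=\frac1{10J},\quad\zeta=\frac{\omega}{200n\kappa},\\
a_j=\frac{\delta(2-10\delta)^j}{32T},\qquad k_j=\min\left\{n,\ k_*+\lceil2^jn/T\rceil\right\}\qquad(0\le j\le J),\\
b_0=2a_0,\qquad b_j=(1-4\delta)a_{j-1}\qquad(1\le j\le J).
\end{gather*}
Since $2\sqrt\kappa\le T<4\sqrt\kappa$ and $(1-5\delta)^J\ge1/2$, we have
\begin{equation}\label{eq:par}
\frac2T\le\kappa^{-1/2}\le\nu\le2,\qquad
b_j\le\frac{\delta2^j}{16T}\le\frac{\delta k_j}{16n},\qquad
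\frac\delta{64}\le a_J\le\frac\delta{32}.
\end{equation}

The small block is updated by an \emph{ascent rule}. At its $t$-th call, $1\le t\le T$, the rule receives a point $x'$ and replaces a pair $(y_{t-1},s_{t-1})\in\Y^2$ by $(y_t,s_t)\in\Y^2$. The second component is needed only in Section~\ref{sec:lag}.

\textbf{Definition 1.} An ascent rule is \emph{admissible} if there is a function $r:\Y\to[0,1]$ with two properties. First, $\hat F=F+r$ is $\mu$-strongly concave in $y$ and has saddle point $z^\circ$ and value $F^\circ$. Second, for every $x'$,
\begin{equation}\label{eq:adm}
F^\circ\le\hat F(x',y_t)-\frac\nu4\|y_t-y_{t-1}\|^2+\Psi_{t-1}-\Psi_t+\omega,
\end{equation}
where $\Psi_t=\frac\nu2\|y_t-y^\circ\|^2+(T+t)\,r(s_t)$. The algorithm need not know $r$.

\begin{algorithm}[ht]
\caption{$\mathtt{Tree}_j(x)$. The counter $t$ and the pair $(y_t,s_t)$ are global.}\label{alg:tree}
\begin{algorithmic}
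\If{$j=0$}
\State $x'=x-2b_0\,\widehat G_{k_0}(x,y_t)$.
\State Increase $t$ by one and compute $(y_t,s_t)$ by the ascent rule at $x'$.
\State \Return $y_t$.
\Else
\State $u=\mathtt{Tree}_{j-1}(x)$.
\State $x'=x-2b_j\,\widehat G_{k_j}(x,u)$.
\State $v=\mathtt{Tree}_{j-1}(x')$.
\State \Return $(u+v)/2$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathtt{zoProx}(w)$}\label{alg:prox}
\begin{algorithmic}
\State \textbf{Input:} centre $w$, number of epochs $N$. All oracles refer to $F_w$.
\State $x=w$, $y_0=s_0=y^0$.
\For{$i=1,\dots,N$}
\State Set $t=0$ and compute $\bar y=\mathtt{Tree}_J(x)$.
\State Let $d$ be the Full coordinates estimate of $\nabla_xF(x,\bar y)$.
\State $(x,y_0,s_0)\gets(x-2a_Jd,\ \bar y,\ s_T)$.
\EndFor
\State \textbf{Output:} $(x,y_0)$.
\end{algorithmic}
\end{algorithm}

A node of the tree returns only a point of $\Y$. Its noisy point $x'$ is discarded, so at most $J+1$ sketching errors are present at any time. The tree has the following invariant.

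\begin{lemma}\label{lem:tree}
Let the ascent rule be admissible, and let \eqref{eq:s1} and \eqref{eq:s2} hold at every node. If $\mathtt{Tree}_j(x)$ starts with counter $t$ and returns $\bar y$, then
\begin{equation}\label{eq:inv}
F^\circ\le\hat F(x,\bar y)-a_j\|\nabla_xF(x,\bar y)\|^2+2^{-j}(\Psi_t-\Psi_{t+2^j})+(j+2)\omega .
\end{equation}
\end{lemma}

The coefficient $a_j$ almost doubles from one level to the next. Level $j$ has $T/2^j$ nodes, so a whole level costs $n$ values, plus $\tO(m)$ per node.

To solve \eqref{eq:sp}, we apply an accelerated gradient method to
\begin{equation}\label{eq:H}
H(w)=\min_{x\in\R^n}\max_{y\in\Y}F_w(x,y),
\end{equation}
computing $\nabla H(w)=w-x^\circ$ by Algorithm~\ref{alg:prox}.

\begin{lemma}\label{lem:outer}
Let Assumptions 1, 2(s), 3 hold and let the ascent rule be admissible for every $F_w$. Then this method finds an $\varepsilon$-solution with probability at least $1-\beta$. It makes $\tO(\kappa)$ calls of the ascent rule and uses $\tO(n\sqrt\kappa+m\kappa)$ further values.
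\end{lemma}

For a general coupling, the ascent rule is an approximate proximal step.

\begin{lemma}\label{lem:general}
Under Assumptions 1, 2(s), 3 there is an admissible ascent rule that uses $\tO(\kappa^{1/4})$ Full coordinates estimates of $\nabla_yf$ per call.
\end{lemma}

The two lemmas give $\tO(n\sqrt\kappa+m\kappa^{5/4})$ values. When the second term dominates, an outer proximal-point loop balances the terms.

\begin{theorem}\label{th:main}
Under Assumptions 1, 2(s), 3, an $\varepsilon$-solution can be found with probability at least $1-\beta$ from
\[
\tO\big(n\sqrt\kappa+n^{1/3}m^{2/3}\kappa\big)
\]
function values. In particular, $\tO(n\sqrt\kappa)$ values suffice if $n\ge m\kappa^{3/4}$.
\end{theorem}

\begin{corollary}\label{cor:cc}
Let Assumptions 1, 2, 3 hold, with $\|\nabla f(z^0)\|\le M$ and $0<\varepsilon<LD^2$. With probability at least $1-\beta$, one can find a feasible $\hat z$ with
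\[
\varepsilon_{sad}(\hat z)=\max_{y\in\Y}f(\hat x,y)-\min_{\|x\|\le D}f(x,\hat y)\le\varepsilon
\]
from $\tO\big(n\sqrt{LD^2/\varepsilon}+n^{1/3}m^{2/3}LD^2/\varepsilon\big)$ values. Here $\Lambda=2n(LD^2+MD)/(\varepsilon\beta)$.
\end{corollary}

\section{Lagrangians and $1/2$-Order Methods}

\subsection{Coupling affine in the small block}\label{sec:lag}

Suppose that
\begin{equation}\label{eq:lag}
f(x,y)=p(x)+\la g(x),y\ra-q(y),
\end{equation}
where $p,g,q$ are unknown and only the scalar $f$ is observed. This class contains Lagrangians with nonlinear constraint maps $g$, all bilinearly coupled problems and all quadratics.

Here the small block can keep its momentum from one leaf to the next, as in accelerated primal-dual methods \cite{CLO}. With $\theta_t=1/(T+t)$, the ascent rule is
\begin{equation}\label{eq:rule}
\begin{aligned}
\underline y_t&=(1-\theta_t)s_{t-1}+\theta_ty_{t-1},\\
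y_t&=\Pi_\Y\left(\frac{d_t+\mu\underline y_t+\nu y_{t-1}}{\mu+\nu}\right),\\
s_t&=(1-\theta_t)s_{t-1}+\theta_ty_t,
\end{aligned}
\end{equation}
where $d_t$ is the Full coordinates estimate of $\nabla_yf(x',\underline y_t)$.

\begin{theorem}\label{th:aff}
Let $f$ have the form \eqref{eq:lag} and satisfy Assumptions 1, 2(s), 3. Then rule \eqref{eq:rule} is admissible, and an $\varepsilon$-solution can be found with probability at least $1-\beta$ from $\tO(n\sqrt\kappa+m\kappa)$ values. For $f$ of the form \eqref{eq:lag}, the bound in Corollary~\ref{cor:cc} improves to $\tO\big(n\sqrt{LD^2/\varepsilon}+mLD^2/\varepsilon\big)$.
\end{theorem}

\textbf{Remark.} Given the gradient in the large block, the $1/2$-order method of \cite{SBDG} uses $\mathcal O(mLD^2/\varepsilon)$ values and $\mathcal O(LD^2/\varepsilon)$ gradients. Theorem~\ref{th:aff} replaces all these gradients by values, at the price of $\tO(\sqrt{LD^2/\varepsilon})$ finite-difference gradients.

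\subsection{Mixed oracle with general coupling}

If the gradient in the small block is supplied instead, the method of \cite{SBDG} spends $\Theta(n)$ values on every iteration. Lemmas~\ref{lem:outer} and~\ref{lem:general} give the following alternative.

\begin{corollary}
Under Assumptions 1, 2(s), 3, an $\varepsilon$-solution can be found with probability at least $1-\beta$ from $\tO(n\sqrt\kappa+m\kappa)$ values and $\tO(\kappa^{5/4})$ gradients $\nabla_yf$.
\end{corollary}

\section{Optimality}

The first term in the next bound is due to \cite{Dorn}. For the second we turn a solver into an estimator of a spectral quantity of a random matrix, a strategy used for matrix-vector queries in \cite{BHSW}.

\begin{theorem}\label{th:low}
Let $\Delta=0$ and $\varepsilon\le c/\sqrt\kappa$, and let $\Y$ be a ball of diameter $D$. Suppose that a randomized algorithm uses at most $Q$ values and finds an $\varepsilon$-solution with probability at least $2/3$ for every quadratic $f$ satisfying Assumptions 1, 2(s), 3. Then
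\[
Q\ge c\left(n\min\{n,\sqrt\kappa\}+\frac{m\min\{m,\kappa\}}{\log^2(2m)}\right).
\]
\end{theorem}

\begin{corollary}
For $\varepsilon\le c/\sqrt\kappa$ and $\beta=1/3$, the worst-case number of values needed under Assumptions 1, 2(s), 3 is
\begin{itemize}
\item $\widetilde\Theta(n\sqrt\kappa)$ for general coupling, if $n\ge m\kappa^{3/4}$;
\item $\widetilde\Theta(n\sqrt\kappa+m\kappa)$ for the class \eqref{eq:lag}, if $\kappa\le m$ or $n\ge m\sqrt\kappa$.
\end{itemize}
\end{corollary}

\section{Conclusion}

Up to logarithms, a sufficiently small opposing block adds nothing to the zeroth-order cost of minimization, however it is coupled to the large block. For Lagrangians with $\kappa\le m$ we have determined the complexity for every ratio $n/m$.

For general coupling the answer is incomplete in the range $m\ll n\ll m\kappa^{3/4}$. There, for $\kappa\le m$, our bounds differ by a factor of at most $\tO(\kappa^{1/6})$, and we do not know whether either is tight. We have not treated stochastic noise or constraints on the large block. Lemma~\ref{lem:jensen} uses concavity in $y$ at every $x\in\R^n$.

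\appendix

\section{General facts and technical lemmas}

\begin{lemma}[see Lemma 2.2 in \cite{DG}]\label{lem:jl}
Let $P$ be $n/k$ times the orthogonal projector onto a uniformly random $k$-dimensional subspace of $\R^n$. For a fixed vector $e$ and $\delta\in(0,1)$, the inequality $|\la(P-I)e,e\ra|\le\delta\|e\|^2$ fails with probability at most $2\exp(-k\delta^2/12)$.
\end{lemma}

The next lemma is a standard form of Nesterov's method. We prove it because we need both feasible query points and stability under errors.

\begin{lemma}\label{lem:agd}
Let $H$ be $\mu'$-strongly convex and $L'$-smooth on a closed convex set $\mathcal Q$, with minimizer $z^\star$. Put $\theta=\sqrt{\mu'/L'}$ and $\bar z_0=z_0\in\mathcal Q$, and iterate
\begin{gather*}
w_t=\frac{\bar z_t+\theta z_t}{1+\theta},\qquad u_t=(1-\theta)z_t+\theta w_t,\\
z_{t+1}=\Pi_{\mathcal Q}\big(u_t-\theta d_t/\mu'\big),\qquad\bar z_{t+1}=(1-\theta)\bar z_t+\theta z_{t+1}.
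\end{gather*}
If $\|d_i-\nabla H(w_i)\|\le\zeta'$ for all $i<t$, then $w_t\in\mathcal Q$ satisfies
\[
\|w_t-z^\star\|\le\sqrt{2L'/\mu'}\,e^{-\theta t/2}\|z_0-z^\star\|+4\zeta'/\mu'.
\]
\end{lemma}

\textbf{Proof.} Let $B(z)=H(z)-H(z^\star)-\la\nabla H(z^\star),z-z^\star\ra$, and let $\ell$ be the tangent of $B$ at $w_t$. We have $\bar z_{t+1}-w_t=\theta(z_{t+1}-u_t)$, so smoothness and convexity give
\[
B(\bar z_{t+1})\le(1-\theta)B(\bar z_t)+\theta\ell(z_{t+1})+\tfrac{\mu'}2\|z_{t+1}-u_t\|^2 .
\]
Strong convexity gives $\ell(z^\star)\le-\frac{\mu'}2\|w_t-z^\star\|^2$. Together with the optimality of $z^\star$ and the projection inequality, this yields
\[
\theta\ell(z_{t+1})\le-\tfrac{\theta\mu'}2\|w_t-z^\star\|^2+\mu'\la u_t-z_{t+1},z_{t+1}-z^\star\ra+\theta\zeta'\|z_{t+1}-z^\star\| .
\]
Write the inner product as a difference of squares, and use $\|u_t-z^\star\|^2\le(1-\theta)\|z_t-z^\star\|^2+\theta\|w_t-z^\star\|^2$. For $V_t=B(\bar z_t)+\frac{\mu'}2\|z_t-z^\star\|^2$ we obtain
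\[
V_{t+1}\le(1-\theta)V_t+\theta\zeta'\sqrt{2V_{t+1}/\mu'} .
\]
Hence $\sqrt{V_{t+1}}\le(1-\theta/2)\sqrt{V_t}+\theta\zeta'\sqrt{2/\mu'}$. The claim follows from $V_0\le L'\|z_0-z^\star\|^2$ and $\|w_t-z^\star\|\le\sqrt{2V_t/\mu'}$. \qed

\begin{lemma}[see Sections 1.1 and 1.2 in \cite{Dal}]\label{lem:gue}
Let $\Xi$ be a standard Gaussian vector in the real space of Hermitian $d\times d$ matrices, $d\ge2$, with inner product $\tr(UV)$. Put $W=\Xi/\sqrt d$. Let $\mathcal N_t$ count the eigenvalues of $W$ in $(-\infty,t]$, and let $\rho$ be the semicircle law on $[-2,2]$. Then
\begin{gather*}
\sup_t\big|\EE\mathcal N_t-d\rho((-\infty,t])\big|\le C,\qquad\sup_{|t|\le3/2}\Var\mathcal N_t\le C\log d,\\
\mathbb P(\|W\|>3)\le Ce^{-cd}.
\end{gather*}
\end{lemma}

The eigenvalues of $W$ form a determinantal process with a Hermitian kernel. Hence we also have $\Var\tr\psi(W)\le\EE\tr\psi(W)^2$ for every bounded $\psi\ge0$.

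\section{Proofs of Lemmas \ref{lem:jensen} and \ref{lem:sketch}}

\textbf{Proof of Lemma \ref{lem:jensen}.} The function
\[
\mathcal J(x)=\hat F(x,\bar y)-\tfrac12\big(\hat F(x,u)+\hat F(x,v)\big)
\]
is nonnegative on all of $\R^n$. It is a $2$-smooth function minus a convex function, so $\mathcal J(x+e)\le\mathcal J(x)+\la\nabla\mathcal J(x),e\ra+\|e\|^2$. Taking $e=-\nabla\mathcal J(x)/2$ gives $\mathcal J(x)\ge\|\nabla\mathcal J(x)\|^2/4$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem:sketch}.} Let $P$ be as in Lemma~\ref{lem:jl}, and write $\widehat G=\widehat G_k(x,u)$. By \eqref{eq:fd}, $\|\widehat G-PG(u)\|\le n\zeta$.

The set $\Y$ has a $\zeta$-net of at most $(3/\zeta)^m$ points. Apply Lemma~\ref{lem:jl} to $G(u)$, and to the vectors
\[
\frac{G(u)}{\|G(u)\|}\pm\frac{G(v')}{\|G(v')\|}
\]
for all net points $v'$ for which they are defined. With probability at least $1-\beta_0$ all these inequalities hold. They hold surely if $k=n$. By polarization, on this event
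\[
|\la(P-I)G(u),G(v')\ra|\le\delta\|G(u)\|\,\|G(v')\|
\]
for every net point. Since $G$ is $1$-Lipschitz and $\|P-I\|\le n$, every $v\in\Y$ satisfies
\begin{align*}
\la\widehat G,G(v)\ra
&\ge\la G(u),G(v)\ra-\delta\|G(u)\|\|G(v)\|-n\zeta\big(2\|G(u)\|+\|G(v)\|\big)\\
&\ge\la G(u),G(v)\ra-\tfrac\delta2S-\sqrt{5\omega S}\\
&\ge\la G(u),G(v)\ra-\delta S-\tfrac{5\omega}{2\delta}.
\end{align*}
Next, $\|PG(u)\|^2=\frac nk\la PG(u),G(u)\ra\le\frac{2n}k\|G(u)\|^2$. The bound on $b$ then gives
\begin{equation}\label{eq:move}
\|x'-x\|^2\le16b^2\tfrac nk\|G(u)\|^2+8b^2\omega\le\delta b\big(\|G(u)\|^2+\omega\big).
\end{equation}
Substitute both estimates into
\[
F(x',v)\le F(x,v)-2b\la\widehat G,G(v)\ra+\|x'-x\|^2 .
\]
This proves \eqref{eq:s1}, because $5b/\delta+\delta b\le1$.

Finally, let $e=\nabla_xF(x',v)-G(v)$. By \eqref{eq:move}, $\|e\|^2\le4\|x'-x\|^2\le\delta^2(\|G(u)\|^2+\omega)$. Now \eqref{eq:s2} follows from $\|G(v)+e\|^2\ge(1-\delta)\|G(v)\|^2-\|e\|^2/\delta$. \qed

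\section{Proof of Lemma \ref{lem:tree}}

Inequality \eqref{eq:s1} also holds for $\hat F$, since $r$ does not depend on $x$. We use induction on $j$.

For $j=0$, put $u=y_t$ and $v=y_{t+1}$. Then
\[
-2\la G(u),G(v)\ra=\|G(u)-G(v)\|^2-S\le\|u-v\|^2-S .
\]
Combining \eqref{eq:adm} with \eqref{eq:s1} gives
\[
F^\circ\le\hat F(x,v)-(1-3\delta)b_0S+\big(b_0-\tfrac\nu4\big)\|u-v\|^2+\Psi_t-\Psi_{t+1}+2\omega .
\]
We have $b_0\le\nu/4$ by \eqref{eq:par}, and $(1-3\delta)b_0\ge a_0$. This proves \eqref{eq:inv} for $j=0$.

Let $j\ge1$, and put $a=a_{j-1}$ and $b=b_j=(1-4\delta)a$. Take $u,x',v$ from Algorithm~\ref{alg:tree}. By \eqref{eq:s1} and \eqref{eq:s2},
\begin{multline*}
\hat F(x',v)-a\|\nabla_xF(x',v)\|^2\\
\le\hat F(x,v)-a\|G(v)\|^2-2b\la G(u),G(v)\ra+4\delta aS+2\omega .
\end{multline*}
Substitute this into \eqref{eq:inv} for the second recursive call, and add \eqref{eq:inv} for the first. The gradient terms sum to
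\[
-aS+4\delta aS-2b\la G(u),G(v)\ra=-b\|G(u)+G(v)\|^2 .
\]
Put $\bar G=(G(u)+G(v))/2$. Dividing by two and applying Lemma~\ref{lem:jensen}, we get
\[
F^\circ\le\hat F(x,\bar y)-2b\|\bar G\|^2-\tfrac14\|G(\bar y)-\bar G\|^2+2^{-j}(\Psi_t-\Psi_{t+2^j})+(j+2)\omega .
\]
By the Cauchy--Schwarz inequality,
\[
2b\|\bar G\|^2+\tfrac14\|G(\bar y)-\bar G\|^2\ge\frac{2b}{1+8b}\|G(\bar y)\|^2 .
\]
Since $8b\le\delta$, the last coefficient is at least $2(1-5\delta)a=a_j$. \qed

\section{Proof of Lemma \ref{lem:outer}}

We work on the event that \eqref{eq:s1} and \eqref{eq:s2} hold at all nodes, and bound its probability at the end.

\textbf{One epoch.} Put $a=a_J$ and
\[
\mathcal W(x,y,s)=\frac1{4a}\|x-x^\circ\|^2+\frac\mu2\|y-y^\circ\|^2+2r(s).
\]
Strong convexity in $x$, followed by strong concavity of $\hat F(x^\circ,\cdot)$, gives
\[
\hat F(x,\bar y)\le F^\circ-\tfrac\mu2\|\bar y-y^\circ\|^2+\la G(\bar y),x-x^\circ\ra-\tfrac12\|x-x^\circ\|^2 .
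\]
Since $\nu=\mu T/2$, we also have
\[
(\Psi_0-\Psi_T)/T\le\tfrac\mu4\|y_0-y^\circ\|^2+r(s_0)-2r(s_T).
\]
The point $\tilde x=x-2aG(\bar y)$ satisfies
\[
\tfrac1{4a}\|\tilde x-x^\circ\|^2=\tfrac1{4a}\|x-x^\circ\|^2-\la G(\bar y),x-x^\circ\ra+a\|G(\bar y)\|^2 .
\]
Insert these three relations into \eqref{eq:inv} with $j=J$. The result is
\[
\mathcal W(\tilde x,\bar y,s_T)\le(1-2a)\mathcal W(x,y_0,s_0)+(J+2)\omega .
\]
The computed point $x^+=x-2ad$ has $\|x^+-\tilde x\|^2\le4a^2\omega$. Therefore $\|x^+-x^\circ\|^2\le(1+a)\|\tilde x-x^\circ\|^2+8a\omega$, and
\begin{equation}\label{eq:contr}
\mathcal W(x^+,\bar y,s_T)\le(1-a)\mathcal W(x,y_0,s_0)+(2J+6)\omega .
\end{equation}
An epoch makes $T$ calls of the ascent rule. Apart from them it uses
\begin{equation}\label{eq:cost}
n+1+\sum_{j=0}^J2^{J-j}(k_j+1)=\mathcal O(Jn+Tk_*)
\end{equation}
values.

\textbf{One call of Algorithm \ref{alg:prox}.} The function $H$ in \eqref{eq:H} is the Moreau envelope of the $\mu$-strongly convex function $\max_yf(\cdot,y)$. So $H$ is $1$-smooth and $\mu/2$-strongly convex, its minimizer is $x^*$, and $\nabla H(w)=w-x^\circ$. In particular, $\|w-x^\circ\|\le\|w-x^*\|$.

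Put $\eta=\varepsilon/(32\kappa^2)$ and suppose that $\|w-x^*\|\le3\sqrt\kappa$. Since $a\ge1/(640J)$, the initial value of $\mathcal W$ is $\mathcal O(J\kappa)$. Moreover, $\|(x,y)-z^\circ\|^2\le2\kappa\mathcal W(x,y,s)$. Take $\omega=\Lambda^{-C}$ with $C$ large enough. By \eqref{eq:contr}, $N=\mathcal O(J\log\Lambda)$ epochs bring the output within $\eta$ of $z^\circ$.

\textbf{The outer loop.} Apply Lemma~\ref{lem:agd} to $H$, starting from $0$, with $\zeta'=\eta$. By induction on $t$, the query points satisfy
\[
\|w_t-x^*\|\le2\sqrt\kappa\,e^{-t/\sqrt{8\kappa}}+\frac\varepsilon{4\kappa}\le3\sqrt\kappa ,
\]
so each gradient is computed with the required accuracy. After $\mathcal O(\sqrt\kappa\log\Lambda)$ steps we have a point $w$ with $\|w-x^*\|\le\varepsilon/(2\kappa)$.

The saddle point of $F_{x^*}$ is $z^*$. The gradient operators $(\nabla_x,-\nabla_y)$ of $F_w$ and $F_{x^*}$ are $\mu$-strongly monotone and differ by a constant vector of norm $\|w-x^*\|$. Thus their saddle points are at distance at most $\kappa\|w-x^*\|\le\varepsilon/2$. One more call $\mathtt{zoProx}(w)$ returns an $\varepsilon$-solution.

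\textbf{Probability and cost.} The total number of nodes is $\mathcal O(\kappa\log^3\Lambda)$ and is fixed in advance. Let $\beta_0$ be $\beta$ divided by this number. By \eqref{eq:par}, Lemma~\ref{lem:sketch} applies at every node, conditionally on the past. A union bound gives failure probability at most $\beta$. With these choices $k_*=\tO(m)$, and the noise condition in \eqref{eq:fd} has the stated form. There are $\tO(\sqrt\kappa)$ epochs in total, so \eqref{eq:cost} gives the claimed counts. \qed

\section{Proofs of Lemma \ref{lem:general}, Theorem \ref{th:main} and Corollary \ref{cor:cc}}

\textbf{Proof of Lemma \ref{lem:general}.} Take $r=0$ and leave $s_t$ unchanged. The function
\[
\varphi(y)=F(x',y)-\tfrac\nu2\|y-y_{t-1}\|^2
\]
is $\nu$-strongly concave and $3$-smooth. Let $y^\sharp$ be its maximizer on $\Y$, and put $\eta=\omega/25$. Our choice of $\zeta$ gives $4\sqrt m\zeta/\nu\le\eta/2$. So Lemma~\ref{lem:agd} produces $y'\in\Y$ with $\|y'-y^\sharp\|\le\eta$ from $\tO(\nu^{-1/2})=\tO(\kappa^{1/4})$ gradient estimates.

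Compute one more estimate $d$, with $\|d-\nabla\varphi(y')\|\le\eta$, and set $y_t=\Pi_\Y(y'+d/3)$. The map $y\mapsto\Pi_\Y(y+\nabla\varphi(y)/3)$ is $2$-Lipschitz and fixes $y^\sharp$. Hence $\|y_t-y'\|\le4\eta$. The projection inequality and $\|y^\circ-y_t\|\le1$ give
\[
\la\nabla\varphi(y_t),y^\circ-y_t\ra\le\|\nabla\varphi(y_t)-d\|+3\|y_t-y'\|\le25\eta=\omega .
\]
By concavity of $F(x',\cdot)$,
\begin{align*}
F(x',y^\circ)-F(x',y_t)&\le\nu\la y_t-y_{t-1},y^\circ-y_t\ra+\omega\\
&=\Psi_{t-1}-\Psi_t-\tfrac\nu2\|y_t-y_{t-1}\|^2+\omega .
\end{align*}
Since $F(x',y^\circ)\ge F^\circ$, inequality \eqref{eq:adm} follows. \qed

\medskip
\textbf{Proof of Theorem \ref{th:main}.} Lemmas~\ref{lem:outer} and~\ref{lem:general} give a method that uses
\begin{equation}\label{eq:basic}
\tO(n\sqrt\kappa+m\kappa^{5/4})
\end{equation}
values. Put $K=(n/m)^{4/3}\ge1$. If $\kappa\le K$, this is $\tO(n\sqrt\kappa)$ and we are done.

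Let $\kappa>K$. Starting from $z_0=z^0$, let $z_{i+1}$ approximate, to distance $\varepsilon/(4\kappa)$, the saddle point $z_i^\sharp$ of
\[
f(x,y)+\frac1{2K}\|x-x_i\|^2-\frac1{2K}\|y-y_i\|^2 .
\]
Strong monotonicity gives $\|z_i^\sharp-z^*\|\le(1+K/\kappa)^{-1}\|z_i-z^*\|$. The accumulated error is therefore at most $\varepsilon/2$, and all $z_i$ stay within distance $2$ of $z^*$. An $\varepsilon$-solution is reached after $\tO(\kappa/K)$ steps.

Each subproblem has condition number at most $2K$ and satisfies Assumption~1 with $D=3$. Solve it by the method \eqref{eq:basic}, dividing $\beta$ equally among the steps. Since $mK^{5/4}=n\sqrt K$, the total cost is $\tO(n\kappa/\sqrt K)=\tO(n^{1/3}m^{2/3}\kappa)$. \qed

\medskip
\textbf{Proof of Corollary \ref{cor:cc}.} Let $L=D=1$ and $\mu=\varepsilon/2$. Let $z_\mu$ be the saddle point of
\[
f_\mu(x,y)=f(x,y)+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y-y^0\|^2 .
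\]
It is a proximal step from $z^0$, so $\|z_\mu-z^*\|\le\|z^0-z^*\|\le\sqrt2$. Thus $f_\mu$ satisfies Assumption~1 with $D=3$, and its condition number is $\mathcal O(1/\varepsilon)$. The inequality $f_\mu(x_\mu,y)\le f_\mu(x,y_\mu)$ gives $\varepsilon_{sad}(z_\mu)\le\mu$. Within distance $1$ of $z_\mu$, the function $\varepsilon_{sad}$ is $\mathcal O(1+M)$-Lipschitz. It suffices to apply Theorem~\ref{th:main} to $f_\mu$ with accuracy $c\varepsilon/(1+M)$. \qed

\section{Proof of Theorem \ref{th:aff}}

Put $q_0=q-\frac\mu2\|\cdot\|^2$ and
\[
r(y)=q_0(y)-q_0(y^\circ)-\la\nabla q_0(y^\circ),y-y^\circ\ra .
\]
On $\Y$ the function $r$ is convex and exceeds each of its tangents by at most half the squared distance to the point of tangency. Also $r(y^\circ)=0$ and $\nabla r(y^\circ)=0$. Hence $0\le r\le1/2$. Up to terms independent of $y$,
\[
\hat F(x,y)=\la g(x)-\nabla q_0(y^\circ),y\ra-\tfrac\mu2\|y\|^2 .
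\]
So $\hat F$ is $\mu$-strongly concave in $y$. It has the same value and gradient as $F$ at $z^\circ$, which is therefore its saddle point.

Let $e=d_t+\mu\underline y_t$. This vector is within $\sqrt m\zeta\le\omega$ of
\[
g(x')-\nabla q_0(\underline y_t)=g(x')-\nabla q_0(y^\circ)-\nabla r(\underline y_t).
\]
By \eqref{eq:rule}, $y_t$ maximizes $\la e,y\ra-\frac\mu2\|y\|^2-\frac\nu2\|y-y_{t-1}\|^2$ over $\Y$. Comparing $y_t$ with $y^\circ$ and using strong concavity, we get
\begin{multline}\label{eq:three}
\hat F(x',y^\circ)-\hat F(x',y_t)\le\la\nabla r(\underline y_t),y^\circ-y_t\ra+\omega\\
+\tfrac\nu2\big(\|y_{t-1}-y^\circ\|^2-\|y_t-y^\circ\|^2-\|y_t-y_{t-1}\|^2\big).
\end{multline}
Let $\ell$ be the tangent of $r$ at $\underline y_t$. Since $s_t-\underline y_t=\theta_t(y_t-y_{t-1})$,
\[
r(s_t)\le(1-\theta_t)r(s_{t-1})+\theta_t\ell(y_t)+\tfrac12\theta_t^2\|y_t-y_{t-1}\|^2 .
\]
We have $\ell(y^\circ)\le0$, and $\theta_t\le1/T\le\nu/2$ by \eqref{eq:par}. Consequently
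\begin{align*}
\la\nabla r(\underline y_t),y^\circ-y_t\ra&\le-\ell(y_t)\\
&\le(T+t-1)r(s_{t-1})-(T+t)r(s_t)+\tfrac\nu4\|y_t-y_{t-1}\|^2 .
\end{align*}
Together with \eqref{eq:three} and $\hat F(x',y^\circ)\ge F^\circ$, this proves \eqref{eq:adm}.

A call of the rule costs $m+1$ values, so Lemma~\ref{lem:outer} gives the first bound. The regularization in the proof of Corollary~\ref{cor:cc} preserves the form \eqref{eq:lag}, which gives the second. \qed

\section{Proof of Theorem \ref{th:low}}

Corollary 2.4 of \cite{Dorn} concerns $L$-smooth $\mu$-strongly convex quadratics $p$ on $\R^n$ with a minimizer of norm at most $D$. It shows that reaching objective error $\mu D^2/32$ with probability $2/3$ takes $\Omega(n\min\{n,\sqrt\kappa\})$ exact values. For $\varepsilon\le1/(4\sqrt\kappa)$, an $\varepsilon$-solution for $f=p(x)-\frac\mu2\|y\|^2$ has this accuracy. This gives the first term.

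The first term dominates if $m$ or $\kappa$ is bounded. The problem class grows with $\kappa$. So for the second term we may assume $C\le\kappa\le cm$. Put $d=\lfloor m/2\rfloor$, $L=5$, $\mu=5/\kappa\le1/2$ and $s=\mu d$. We may take $s$ and $d$ larger than any fixed constant.

\textbf{The instances.} Identify the first $2d$ coordinates of each block with $\mathbb C^d$. For $W$ from Lemma~\ref{lem:gue} and $v\in\mathbb C^d$, let
\[
f(x,y)=\tfrac\mu2\|x\|^2+\operatorname{Re}\,y^\HH(W-I)x-\tfrac\mu2\|y-v\|^2,
\]
where the middle term involves only those coordinates. Let $\Y$ be the centred ball of radius $\|v\|$, and $D=2\|v\|$. By rescaling, the algorithm applies for any $D$. The saddle point has
\[
y^*=Kv,\qquad K=\chi(W),\qquad\chi(t)=\frac{\mu^2}{(t-1)^2+\mu^2},
\]
and $\|x^*\|\le\|v\|/2$. If $\|W\|\le3$, all the assumptions hold. Otherwise we still stop the algorithm after $Q$ queries and project its output onto $\Y$.

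\textbf{A spectral statistic.} Let $h=\tr\phi(W)$, where $\phi'=\chi^2$. We claim that
\begin{equation}\label{eq:spec}
\EE(\tr K)^2\le Cs^2,\qquad\EE\tr(WK^2)\ge cs,\qquad\Var h\le C\mu^2\log d .
\end{equation}
By Lemma~\ref{lem:gue}, $\EE\tr\psi(W)$ differs from $d\int\psi\,\mathrm d\rho$ by at most $C$ times the total variation of $\psi$. The functions $\chi(t)$ and $t\chi(t)^2$ have total variation at most $C$. Moreover $\int\chi\,\mathrm d\rho\le\mu$, and
\[
\int t\chi(t)^2\,\mathrm d\rho=\int_0^2t\big(\chi(t)^2-\chi(-t)^2\big)\,\mathrm d\rho\ge c\mu .
\]
The last bound holds because the integrand is nonnegative and is at least $c$ on $|t-1|\le\mu$. With $\Var\tr K\le\EE\tr K^2\le\EE\tr K$, this proves the first two claims.

For the third, write $\phi=\phi_1+\phi_2$, where $\phi_1'=\chi^2\mathbf 1_{[1/2,3/2]}$. Up to an additive constant, $\tr\phi_1(W)=-\int_{1/2}^{3/2}\chi(t)^2\mathcal N_t\,\mathrm dt$. Its standard deviation is at most $C\mu\sqrt{\log d}$. The function $\tr\phi_2(W)$ is $16\mu^4$-Lipschitz in $\Xi$, so its variance is at most $C\mu^8$ by the Gaussian Poincar\'e inequality.

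\textbf{The solver estimates $K^2$.} Fix a small absolute constant $\gamma$. Let $v$ be an independent complex Gaussian vector with $\EE vv^\HH=I$. Run the algorithm $\mathcal O(\log(\kappa/\gamma))$ times. Select an output $\hat y$ within $2\varepsilon D$ of a majority of the outputs, or any output if there is none. On a valid instance, $\|\hat y-Kv\|\le6\varepsilon\|v\|$ except with probability $\gamma^2\mu/12$. The error never exceeds $2\|v\|$. So, if the constant in $\varepsilon\le c/\sqrt\kappa$ is small and $d$ is large,
\[
\EE\|\hat y-Kv\|^2\le\big(36\varepsilon^2+\gamma^2\mu/3+Ce^{-cd}\big)d\le\gamma^2s .
\]
Repeat this for $N=\lceil s/\gamma^2\rceil$ independent vectors $v_i$, with the same $W$. Put
\[
E=\frac1N\sum_i\hat y_i\hat y_i^\HH,\qquad\Sigma=\frac1N\sum_iv_iv_i^\HH .
\]
Let $\|\cdot\|_*$ and $\|\cdot\|_F$ be the nuclear and Frobenius norms. Since $\EE\|Kv\|^2\le Cs$, we have $\EE\|E-K\Sigma K\|_*\le C\gamma s$. In an eigenbasis of $W$, every entry of $\Sigma-I$ has second moment $1/N$. Therefore
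\begin{align*}
\EE\|K(\Sigma-I)K\|_*&\le\EE\big[\|K^{1/2}\|_F\,\|K^{1/2}(\Sigma-I)K\|_F\big]\\
&\le N^{-1/2}\,\EE(\tr K)^{3/2}\le C\gamma s .
\end{align*}
We have obtained a matrix $E$ with
\begin{equation}\label{eq:est}
\EE\|E-K^2\|_*\le C\gamma s
\end{equation}
from $Q'=\mathcal O(Qs\log\kappa)$ values. The constant in the bound on $Q'$ depends on $\gamma$, while $C$ in \eqref{eq:est} does not.

\textbf{Estimating $K^2$ is expensive.} We show that $Q'\ge cd^2/\log d$, and may assume $Q'<d^2$. Given the $v_i$ and the random seeds, each value reveals one adaptively chosen linear functional of $\Xi$. After orthonormalizing and padding, the observations are $\xi_i=\tr(U_i\Xi)$, $i\le Q'$, for adaptively chosen orthonormal matrices $U_i$.

By induction on $i$, the $\xi_i$ are independent standard normal variables. Given the whole history, $\Xi_\perp=\Xi-\sum_i\xi_iU_i$ is standard Gaussian on the orthogonal complement of the $U_i$. Put $W_\perp=\Xi_\perp/\sqrt d$. The matrix $W-2W_\perp$ has the law of $W$, so $\mathbb P(\|W_\perp\|>3)\le Ce^{-cd}$.

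The gradient of $h$ with respect to $\Xi$ is $K^2/\sqrt d$. Gaussian integration by parts, first on the whole space and then conditionally on the history, gives
\begin{align*}
\EE\tr(WK^2)&=\EE\big[h\,(\|\Xi\|_F^2-d^2)\big],\\
\EE\tr(W_\perp K^2)&=\EE\big[h\,(\|\Xi_\perp\|_F^2-d^2+Q')\big].
\end{align*}
Also $\EE\tr(W_\perp E)=0$, because the history determines $E$. Subtracting, we obtain
\begin{align*}
\EE\tr(WK^2)&=\EE\Big[h\sum_{i\le Q'}(\xi_i^2-1)\Big]+\EE\tr\big(W_\perp(K^2-E)\big)\\
&\le\sqrt{2Q'\Var h}+3\,\EE\|K^2-E\|_*+1 .
\end{align*}
The last term covers the event $\|W_\perp\|>3$. That event has exponentially small probability, and the second moment of the integrand is polynomial in $d$.

By \eqref{eq:spec} and \eqref{eq:est},
\[
cs\le C\mu\sqrt{Q'\log d}+C\gamma s+1 .
\]
For small $\gamma$ and large $s$ this gives $Q'\ge cd^2/\log d$. Hence $Q\ge cd^2/(s\log^2d)\ge cm\kappa/\log^2m$. \qed

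\end{document}
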